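\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}

\title{Utility Indifference Pricing for Incomplete Preferences via Small Subcommittees: Sharp Bounds and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
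For a committee of expected utility maximizers that acts unanimously, Rudloff and Ulus define set-valued indifference prices by comparing two vector optimization problems. Such a committee may refuse a trade that each of its members accepts. We determine exactly how large this effect can be. Suppose that risk tolerance is at most $\tau$ and that the members' probability-weighted marginal utilities differ by a factor of at most $h$. Then the price of the committee is within $\tau\gamma_k(h)$ of the price set by its subcommittees of size $k$. The constant $\gamma_k(h)\sim (h-1)^2/(8hk)$ is explicit and best possible for every $k$ and $h$. It does not depend on the market, the claim, or the numbers of members, states and currencies. For $q$ members, accuracy $\tau\eps$ is therefore reached with $q^{O(1/\eps)}$ classical pricing problems. We show that the order of this exponent is optimal in an oracle model, and essentially optimal for all algorithms under the Satisfiability Hypothesis. Without a bound on $h$, it is NP-hard to decide whether the indifference interval is almost a point or almost the whole no-arbitrage interval, even for exponential utility in a market that is one asset short of complete.
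\medskip

\noindent
{\bf Keywords:} indifference price bounds, incomplete preferences, multiple priors, convex vector optimization, approximation scheme, hardness of approximation.

\medskip

\noindent
{\bf JEL Classification:} D81, C61, C63, G13
\end{abstract}

\section{Introduction}

The utility indifference price of a claim is the amount at which an investor who trades optimally neither gains nor loses by buying it. Its classical theory assumes one prior and one utility function, see~\cite{HH}. An incomplete preference relation is instead described by several of them~\cite{Bewley,DMO,GK,Nau}. One may think of a committee with $q$ members, which prefers one position to another when all members do.

Rudloff and Ulus~\cite{RU} extended indifference pricing to such preferences. Their committee buys a claim at the price $p$ if every trading plan available without the claim can be matched, for all members at once, by a plan available after the purchase. Since $p$ may be a portfolio of $d$ currencies, the acceptable prices form a set $P^b(C)\subseteq\R^d$.

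Two basic questions arise from this definition. The first is how the price of the committee is related to the prices of its members. For certainty equivalents with $d=1$, it suffices to take the minimum and the maximum over the members~\cite[Section 3]{RU}. For prices this fails, because the members have to agree on a hedge. In Example~\ref{ex:two}, each of two members would pay $0.69$ for a claim, while together they pay at most $0.51$.

The second question is whether the price can be computed. Subsets and supersets of $P^b(C)$ are constructed in~\cite[Section 5]{RU}, and their approximation error is left open there. The construction starts from a polyhedral approximation of a convex set in $\R^q$, obtained by the algorithms of~\cite{LRU}. For algorithms of this type, the error in $\R^q$ after $n$ iterations has the order $n^{-2/(q-1)}$ at best in general, see Ararat, Ulus and Umer~\cite{AUU}. The effort is thus exponential in the size of the committee.

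We answer both questions. Let $\tau$ bound the members' risk tolerance, and let $h$ bound the ratio between the probability-weighted marginal utilities of any two members. For a common utility function, $h$ is a bound on the likelihood ratios of the priors. Theorem~\ref{thm:main} states that a price accepted by all subcommittees of size $k$ is accepted by the whole committee after a discount of $\tau\gamma_k(h)$ in each currency. Here $\gamma_k(h)$ is the error of the $k$th Bernstein approximation of the logarithm on $[1,h]$. The market only has to be convex, so that several periods, transaction costs and trading constraints are allowed. Theorem~\ref{thm:sharp} shows that the constant cannot be lowered for any $k$ or $h$. For instance, if $d=1$ and $h=2$, the committee pays at most $0.06\tau$ less than its most reluctant member, however many members it has.

As a consequence, $P^b(C)$ is determined up to $\tau\eps$ by at most $q^{\lceil\chi/\eps\rceil}$ pricing problems for complete preferences, where $\chi=\min\{h-1,(h-1)^2\}$. This number is polynomial in $q$. Three lower bounds complement the result. Every deterministic method that explores the market by solving convex problems in one hedge needs $q^{\Omega(\chi/\eps)}$ of them (Theorem~\ref{thm:oracle}). Under the Satisfiability Hypothesis, no algorithm can replace the exponent by $O((\chi/\eps)^a)$ with $a<1$, even in explicitly given frictionless markets (Theorem~\ref{thm:fine}). Finally, if $h$ is unrestricted, it is NP-hard to locate the price substantially better than the no-arbitrage bounds do (Theorem~\ref{thm:np}).

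Indifference prices under multiple priors have mostly been studied for maxmin preferences, see for instance~\cite{BC,Owari}. These preferences are complete, and their prices compare two numbers rather than two sets. The sampling step in our proof is Maurey's empirical method~\cite{Pisier}. Related ideas give the no-dimension Helly theorem of Adiprasito, B\'ar\'any, Mustafa and Terpai~\cite{ABMT} and the $O(1/k)$ grid approximations for polynomial optimization over the simplex~\cite{BdK,dKLS}. Our argument differs in that the sampling error is paid for in cash, state by state. This is why no regularity of the price or of the market is needed, and why the constant is exact. The comparison with exponential utility goes back to Pratt~\cite{Pratt}, and Cabrales, Gossner and Serrano~\cite{CGS} use such a comparison to relate the value of information to relative entropy. Containment problems for general convex sets are known to be hard~\cite{FO}. In our problem both sets come from the same market and differ only by a claim, so new reductions are needed. They start from the results recalled in Section~\ref{sub:complexity}.

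Section~\ref{sec:prelim} collects definitions and tools. The subcommittee theorem and its sharpness are proven in Section~\ref{sec:main}. Section~\ref{sec:comp} contains the approximation scheme and the lower bounds, whose proofs are in the Appendix. In Section~\ref{sec:special} we consider exponential utility, a single prior, and unrelated multivariate utility functions.

\section{Preliminaries}\label{sec:prelim}

We write $\one$ for the vector of ones in $\R^d$ and $I_A$ for the indicator of a set $A$. The unit simplex in $\R^q$ is $\Delta$, and $\Delta_k:=\{w\in\Delta\mid kw\in\mathbb Z^q\}$. Expectation over auxiliary randomness is denoted by $\EE$.

\subsection{Set-valued Buy and Sell Prices}

As in~\cite{RU}, the state space $\Omega$ is finite. A \emph{market} is a nonempty convex set $\A(0)$ of $\R^d$-valued random vectors. The positions attainable from $x\in\R^d$ are $\A(x):=x+\A(0)$. A \emph{committee} consists of $q$ \emph{members} $(u_i,Q_i)$, where $u_i:\R^d\to\R$ is concave and increasing and $Q_i$ is a probability measure on $\Omega$. Put $U(X):=(\E_{Q_i}u_i(X))_{i=1}^q$. For a claim $C:\Omega\to\R^d$, the lower image of the utility maximization problem is
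\[
V(x,C):=\cl\bigcup_{X\in\A(x)}\big(U(X+C)-\R^q_+\big).
\]

\begin{definition}[\cite{RU}]
For an endowment $x_0$, the set-valued buy and sell prices of $C$ are
\[
P^b(C):=\{p\in\R^d\mid V(x_0-p,C)\supseteq V(x_0,0)\},\qquad P^s(C):=-P^b(-C).
\]
\end{definition}

Each $w\in\Delta$ defines a complete preference relation, with value function and buy price
\[
v_w(x,C):=\sup_{X\in\A(x)}w^TU(X+C),\qquad P^b_w(C):=\{p\mid v_w(x_0-p,C)\ge v_w(x_0,0)\}.
\]
The set $V(x,C)$ is closed and convex. Its support function is $v_w(x,C)$ for $w\in\Delta$ and is infinite outside $\R^q_+$. Hence (compare~\cite[Section 4]{RU})
\begin{equation}\label{eq:scalar}
P^b(C)=\bigcap_{w\in\Delta}P^b_w(C).
\end{equation}
The buy price $P^b_S(C)$ of a subcommittee $S\subseteq\{1,\dots,q\}$ is the same intersection over the weights supported in $S$.

For $d=1$ we write $p^b$, $p^b_S$ and $p^b_w$ for the suprema of these sets, and $p^s:=\inf P^s(C)$. We also put $Q_w:=\sum_iw_iQ_i$.

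\subsection{A Reverse Jensen Inequality}

For $h>1$ and $k\ge1$ let
\begin{equation}\label{eq:gamma}
\gamma_k(h):=\max_{\theta\in[0,1]}\Big\{\log\big(1+(h-1)\theta\big)-\EE\log\Big(1+(h-1)\frac{B_{k,\theta}}k\Big)\Big\},
\end{equation}
where $B_{k,\theta}$ is binomial with parameters $k$ and $\theta$. Throughout, $\chi:=\min\{h-1,(h-1)^2\}$. Elementary calculus gives
\[
\gamma_1(h)=\log\frac{h-1}{\log h}+\frac{\log h}{h-1}-1\le\log h,
\]
which is the logarithm of Specht's ratio~\cite{Specht}.

\begin{lemma}\label{lem:jensen}
\begin{enumerate}
\item If $\bar\zeta$ is the average of $k$ i.i.d.\ random variables with values in an interval $[a,ha]$, $a>0$, then $\EE\log\bar\zeta\ge\log\EE\bar\zeta-\gamma_k(h)$.
\item We have $\gamma_k(h)\le\chi/k$, and $k\gamma_k(h)\to(h-1)^2/(8h)$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may take $a=1$. Round each variable independently to $1$ or $h$ without changing its conditional mean. This preserves $\EE\bar\zeta$ and, by Jensen's inequality, does not increase $\EE\log\bar\zeta$. For the rounded variables the claim follows from~\eqref{eq:gamma}.

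2. Let $T:=1+\frac{h-1}k\sum_{l=1}^kB_l$ with independent Bernoulli variables $B_l$ of mean $\theta$. As $T\ge1$, Taylor's formula gives $\log\EE T-\EE\log T\le\frac12\operatorname{Var}T\le(h-1)^2/(8k)$.

Next, $T':=T+\frac{h-1}k(1-B_1)$ is independent of $B_1$, equals $T$ on $\{B_1=1\}$, and is at most $(1+\frac{h-1}k)T$. Thus
\[
1=\EE\frac1T+(h-1)\EE\frac{B_1}T=\EE\frac1T+(h-1)\theta\,\EE\frac1{T'}\ge\frac{\EE T\cdot\EE(1/T)}{1+(h-1)/k}.
\]
By Jensen's inequality, $\log\EE T-\EE\log T\le(h-1)/k$.

Finally, a Taylor expansion shows that $k(\log\EE T-\EE\log T)$ converges uniformly in $\theta$ to $\frac{(h-1)^2\theta(1-\theta)}{2(1+(h-1)\theta)^2}$. This is maximal at $\theta=1/(h+1)$, with value $(h-1)^2/(8h)$.
\end{proof}

\subsection{Results from Complexity Theory}\label{sub:complexity}

The first result is due to Feldman, Gopalan, Khot and Ponnuswami. A stronger version is proven in~\cite{FGRW}. It is usually stated for conjunctions, which is equivalent by De Morgan's law. The two constant functions count as disjunctions.

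\begin{theorem}[\cite{FGKP,FGRW}]\label{thm:fgkp}
Let $\delta\in(0,1/4)$. Given a list of examples in $\{0,1\}^n$ with labels in $\{0,1\}$, it is NP-hard to distinguish the following cases.
\begin{enumerate}[i.]
\item Some disjunction of literals agrees with at least a fraction $1-\delta$ of the labels.
\item Every disjunction of literals agrees with at most a fraction $1/2+\delta$ of the labels.
\end{enumerate}
\end{theorem}

The \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH} says that, for every $a<1$, 3SAT with $n$ variables cannot be solved in time $2^{O(n^a)}$. We do not use the stronger exponential time hypothesis; see~\cite{Brunner} for the status of both. The next statement is~\cite[Corollary 5.1]{Brunner}, which rests on Dinur's PCP theorem~\cite{Dinur}, followed by the linear-size reduction to bounded occurrences in~\cite{PY}.

\begin{theorem}[\cite{Brunner,PY}]\label{thm:sh}
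Assume SH. There are an integer $D$ and a rational $\eta\in(0,1)$ such that the following problem cannot be solved in time $2^{O(m^a)}$ for any $a<1$. Given $m$ clauses with at most three literals each, in which every variable occurs at most $D$ times, distinguish whether they are satisfiable or every assignment violates at least $\eta m$ of them.
\end{theorem}

\section{Indifference Pricing by Subcommittees}\label{sec:main}

We impose a lower bound on risk aversion and an upper bound on disagreement.

\begin{assumption}\label{ass}
There are $\tau>0$, $h>1$ and representations $u_i=\sum_{j=1}^n g_{ij}\circ L_j$ with the following properties.
\begin{enumerate}[a.]
\item $L_j:\R^d\to\R$ is concave and increasing, and $L_j(x+t\one)=L_j(x)+t$ for all $x$ and $t$.
\item $g_{ij}:\R\to\R$ is continuously differentiable, and $y\mapsto e^{y/\tau}g_{ij}'(y)$ is positive and nonincreasing.
\item $Q_i(\omega)g_{ij}'(y)\le h\,Q_l(\omega)g_{lj}'(y)$ for all $i,l,j,\omega$ and $y$.
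\end{enumerate}
\end{assumption}

For $d=1$, take $n=1$ and $L_1(x)=x$. For smooth $u_i$, condition b.\ then says that the absolute risk aversion $-u_i''/u_i'$ is at least $1/\tau$. For $d>1$, the choice $L_j(x)=x_j$ gives additive utilities, and $L_j$ may also be a liquidation value. If the members share their utility function, condition c.\ reads $Q_i\le hQ_l$.

Consider the prices accepted by all equally weighted panels of $k$ members, with repetitions allowed:
\[
P^b_{(k)}(C):=\bigcap_{w\in\Delta_k}P^b_w(C).
\]
This set contains every price that is accepted by all subcommittees of size at most $k$. For $d=1$, its supremum is $p^b_{(k)}:=\min_{w\in\Delta_k}p^b_w$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For every market, endowment and claim, and every $k\ge1$,
\[
P^b_{(k)}(C)-\tau\gamma_k(h)\one\;\subseteq\;P^b(C)\;\subseteq\;P^b_{(k)}(C).
\]
\end{theorem}

\begin{proof}
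The second inclusion follows from~\eqref{eq:scalar}. For the first, put $\gamma:=\gamma_k(h)$. Integrating Assumption~\ref{ass}~b.\ gives
\begin{equation}\label{eq:tangent}
g_{ij}(y)\le g_{ij}(z)+\tau g_{ij}'(z)\big(1-e^{(z-y)/\tau}\big)\qquad\text{for all }y,z\in\R.
\end{equation}
In particular, the utilities are bounded above and all value functions are finite.

Let $p\in P^b_{(k)}(C)$, $w\in\Delta$ and $\delta>0$. Draw $k$ members independently with distribution $w$, and let $\hat w\in\Delta_k$ be their empirical distribution. For each of the finitely many values of $\hat w$, choose $Y_{\hat w}\in\A(x_0-p)$ with
\begin{equation}\label{eq:hedge}
\hat w^TU(Y_{\hat w}+C)\ge v_{\hat w}(x_0,0)-\delta.
\end{equation}
By convexity, $Y:=\EE Y_{\hat w}+\tau\gamma\one$ belongs to $\A(x_0-p+\tau\gamma\one)$.

Fix $j$ and a state $\omega$ of positive probability; by c., this does not depend on the member. Put
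\[
f:=\sum_iw_iQ_i(\omega)g_{ij},\qquad \hat f:=\sum_i\hat w_iQ_i(\omega)g_{ij},\qquad y:=L_j\big(Y_{\hat w}(\omega)+C(\omega)\big),
\]
and $z:=\EE y+\tau\gamma$. The number $z$ is deterministic. So by c., $\hat f'(z)$ is an average of $k$ i.i.d.\ variables with mean $f'(z)$ and values in an interval $[a,ha]$. Jensen's inequality and Lemma~\ref{lem:jensen} give
\[
\EE\big[\hat f'(z)e^{(z-y)/\tau}\big]\ge\exp\big(\EE\log\hat f'(z)+\gamma\big)\ge f'(z),
\]
whatever the dependence between $y$ and $\hat f$. Inequality~\eqref{eq:tangent} also holds for $\hat f$. Taking expectations in it, and then using a., we obtain
\begin{equation}\label{eq:key}
\EE\hat f(y)\le f(z)\le f\big(L_j(Y(\omega)+C(\omega))\big).
\end{equation}
Now sum over $j$ and $\omega$, and use~\eqref{eq:hedge} and the convexity of $w\mapsto v_w(x_0,0)$:
\[
w^TU(Y+C)\ge\EE\big[\hat w^TU(Y_{\hat w}+C)\big]\ge\EE v_{\hat w}(x_0,0)-\delta\ge v_w(x_0,0)-\delta.
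\]
As $\delta$ is arbitrary, $p-\tau\gamma\one\in P^b_w(C)$. As $w$ is arbitrary, the claim follows from~\eqref{eq:scalar}.
\end{proof}

\begin{remark}
Replacing $C$ by $-C$ gives the corresponding statement for $P^s(C)$. Since~\eqref{eq:key} holds state by state, the proof also works on a general probability space, with densities in place of $Q_i(\omega)$, whenever the expected utilities involved are finite.
\end{remark}

The following models will show that the constant is optimal. They also provide the hard instances in Section~\ref{sec:comp}.

\begin{definition}
A \emph{two-block model} is given by a partition $\Omega=\Omega_0\cup\Omega_1$, strictly positive probability measures $R_j$ on $\Omega_j$, strictly positive priors $Q_i$ on $\Omega$, and $b>0$. It has $d=1$, $x_0=0$, $u_i(x)=-e^{-x}$ for all $i$, and
\[
\A(0)=\{X\mid\E_{R_0}X\le0,\ \E_{R_1}X\le0\},\qquad C=bI_{\Omega_0}.
\]
\end{definition}

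This is a frictionless arbitrage-free one-period market with free disposal, as in~\cite[Section 6.1]{RU}. It has $|\Omega|-2$ risky assets, and trading $C$ would make it complete. The equivalent martingale measures are $\lambda R_0+(1-\lambda)R_1$, $\lambda\in(0,1)$, so the no-arbitrage interval of $C$ is $(0,b)$. The next lemma is an elementary case of entropic duality~\cite{Frittelli}.

\begin{lemma}\label{lem:block}
In a two-block model, $p^b_w=F_b(\Phi(w))$ and $p^b=F_b(\max_\Delta\Phi)$, where
\[
\Phi(w):=\E_{R_1}\log\frac{Q_w}{R_1}-\E_{R_0}\log\frac{Q_w}{R_0},\qquad F_b(x):=\log\frac{1+e^x}{e^{-b}+e^x}.
\]
Moreover, $0<p^b_w\le p^s\le b$ and $p^b_w<b$ for all $w$.
\end{lemma}

\begin{proof}
Let $G_j:=\exp\E_{R_j}\log(Q_w/R_j)$. For $X\in\A(0)$, Jensen's inequality gives
\[
\sum_{\omega\in\Omega_j}Q_w(\omega)e^{-X(\omega)}\ge G_j.
\]
Equality holds for the gain $X_w$ that equals $\log(Q_w/R_j)-\log G_j$ on $\Omega_j$. Hence $v_w(0,0)=-(G_0+G_1)$ and $v_w(-p,C)=-e^p(e^{-b}G_0+G_1)$. This gives $p^b_w$, and also $p^b$, because $F_b$ decreases strictly from $b$ to $0$. In the same way, the sell price for the weight $w$ is $\log\frac{e^bG_0+G_1}{G_0+G_1}$, which lies in $[p^b_w,b]$.
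\end{proof}

We will use the following direct consequences of the formula for $F_b$:
\begin{equation}\label{eq:F}
b-e^{x+b}\le F_b(x)\le e^{-x}\ \text{ for all }x,\qquad F_1'\le-\tfrac15\ \text{ on }[-1,0].
\end{equation}
The bound on $F_1'$ remains valid on $[0,\frac1{10}]$.

\begin{theorem}\label{thm:sharp}
For all $h>1$, $k\ge1$ and $\delta>0$, there is a two-block model that satisfies Assumption~\ref{ass} with $\tau=1$ and this $h$, and in which
\[
p^b\le\min_{|S|\le k}p^b_S-\gamma_k(h)+\delta.
\]
\end{theorem}

\begin{proof}
Let $\theta\in(0,1)$ be a maximizer in~\eqref{eq:gamma}, and let $q\ge k$. Let $\Omega_0$ be a single state. Let $\Omega_1=\{0,1\}^q$, with independent coordinates of mean $\theta$ under $R_1$, and put
\[
\xi_i(\omega):=\frac{1+(h-1)\omega_i}{1+(h-1)\theta}.
\]
Define $Q_i:=\pi\xi_iR_1$ on $\Omega_1$ and $Q_i(\Omega_0):=1-\pi$, where $\pi/(1-\pi)=e^{-b/2}$. Then $Q_i\le hQ_l$ and $\Phi(w)=-b/2-J(w)$, where $J(w):=-\E_{R_1}\log\sum_iw_i\xi_i\in[0,\log h]$. By Lemma~\ref{lem:block},
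\[
p^b_w=b/2+J(w)+o(1)\qquad\text{as }b\to\infty,\text{ uniformly in }w.
\]
The function $J$ is convex and symmetric. Among the weights supported in a given set of $k$ members, it is therefore minimal at the uniform one, where it equals $\gamma_k(h)$. At the uniform weight on all members, $J\le\gamma_q(h)\le\chi/q$. It remains to take $q$ and $b$ large.
\end{proof}

\section{Computing the Indifference Price Bounds}\label{sec:comp}

We first turn Theorem~\ref{thm:main} into an algorithm. Then we show that neither its exponent nor its assumption on disagreement can be substantially improved.

\subsection{An Approximation Scheme}

Let Assumption~\ref{ass} hold, let $\eps\in(0,1)$, and put $k:=\lceil\chi/\eps\rceil$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:jensen}, $P^b_{(k)}(C)$ is an outer approximation and $P^b_{(k)}(C)-\tau\eps\one$ is an inner approximation of $P^b(C)$. When the suprema $v_w$ are attained, $P^b_{(k)}(C)$ is the set of feasible values of the convex vector optimization problem
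\begin{align*}
&\text{maximize}\quad p\\
&\text{subject to}\quad w^TU(Y_w+C)\ge v_w(x_0,0),\quad Y_w\in\A(x_0-p)\quad\text{for }w\in\Delta_k.
\end{align*}
This is the outer problem of~\cite[Section 5.2.1]{RU}, with a set of weights that is fixed in advance. It has $d$ objectives and $|\Delta_k|=\binom{q+k-1}k\le q^k$ hedges. No set in $\R^q$ has to be approximated.

To speak of running times, we call a model \emph{explicit} if it has $d=1$, the common utility function $-e^{-x}$, strictly positive priors, a frictionless arbitrage-free one-period market, and rational data. We write $N$ for the bit length of the data, including a bound $h$ on the likelihood ratios.

\begin{proposition}\label{prop:ptas}
In explicit models, $p^b$ can be computed with error at most $\eps$ in time $q^{\lceil\chi/\eps\rceil}\poly(N,\log(1/\eps))$.
\end{proposition}

\begin{proof}
Let $Z$ be the vector of gains of the risky assets, after redundant assets have been removed. Each $p^b_w$ is the difference of the minima of $\alpha\mapsto\log\E_{Q_w}e^{-\alpha^TZ-tC}$ for $t=0$ and $t=1$. By absence of arbitrage and rationality of the data, $\max_\omega(-\alpha^TZ(\omega))\ge2^{-\poly(N)}\|\alpha\|$. So these convex functions have their minimizers in a ball of radius $2^{\poly(N)}$, and they are $2^{\poly(N)}$-Lipschitz. The ellipsoid method~\cite{GLS} therefore finds $p^b_w$ within $\eps/2$ in polynomial time. Do this for all $w\in\Delta_k$, and return the least value minus $\eps/2$.
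\end{proof}

\subsection{Optimality of the Exponent}

Suppose first that an algorithm knows the committee, the endowment and the claim, and learns about the market by \emph{queries}. A query names a convex set of positions. The answer is an element of $\A(0)$ in this set, or the statement that there is none. Weighted sum and Pascoletti--Serafini scalarizations of the utility maximization problem can be solved by bisection with such queries. The next bound needs no complexity assumption.

\begin{theorem}\label{thm:oracle}
Let $h>1$, let $k\ge400h$ be even, let $q\ge8k$, and put $\eps:=10^{-6}\chi/k$. There is a committee of $q$ members with utility function $-e^{-x}$ and likelihood ratios at most $h$, and a claim with values in $\{0,1\}$, for which the following holds. Every deterministic algorithm that finds $p^b$ within $\eps$ in all markets makes at least $(q/(8k))^{k/2}$ queries in the worst case.
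\end{theorem}

Thus, for small $\eps$ and large $q$, the number of convex problems needed is $q^{\Theta(\chi/\eps)}$. An algorithm that reads the data of an explicit model cannot do much better.

\begin{theorem}\label{thm:fine}
Assume SH and let $a\in(0,1)$. No algorithm computes $p^b$ within $\eps$ in time $N^{O(1+(\chi/\eps)^a)}$ for all explicit two-block models with $b=1$. This remains true if $h$ is fixed to any rational number greater than one. It also remains true if instead $\eps$ is fixed to a sufficiently small constant.
\end{theorem}

In particular, under SH there is no algorithm whose running time is polynomial in $N$ and $1/\eps$, however small the fixed bound $h>1$ is.

\subsection{Large Disagreement}

When $h$ is allowed to grow with the instance, approximation fails completely.

\begin{theorem}\label{thm:np}
Let $\alpha\in(0,1/3)$. Consider explicit two-block models in which $p^s$ and the buy prices of all single members lie in $[b-\alpha,b]$. It is NP-hard to distinguish
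\[
p^b\le\alpha\qquad\text{from}\qquad p^b\ge b-\alpha.
\]
This holds for models with $b=1$, and also for models with $b\ge(1-\alpha)\log h$. In both cases, $3\le h\le\poly(q)$.
\end{theorem}

\begin{remark}
For $b=1$, the indifference interval $[p^b,p^s]$ either contains $[\alpha,1-\alpha]$ or has length at most $\alpha$, while the no-arbitrage interval is $(0,1)$. So it is NP-hard to tell whether indifference pricing narrows the no-arbitrage bounds almost completely or hardly at all.

The second part determines what polynomial time can achieve for large $h$. By Theorem~\ref{thm:main} with $k=1$, asking each member separately places $p^b$ in an interval of length $\gamma_1(h)\le\log h$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees an interval of length $c\log h$ with a constant $c<1$, because $b-2\alpha\ge(1-3\alpha)\log h$.
\end{remark}

\section{Special Cases and Examples}\label{sec:special}

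\subsection{A Common Exponential Utility Function}

\begin{example}\label{ex:two}
Take three states and one risky asset with gains $(0,1,-1)$. This is the two-block model with $\Omega_0=\{\omega_1\}$ and $R_1=(\frac12,\frac12)$. Let $Q_1=(0.5,0.45,0.05)$, $Q_2=(0.5,0.05,0.45)$ and $b=\log5$. For either member, $G_0=0.5$ and $G_1=0.3$, so each would pay $\log2\approx0.693$. The maximum of $G_1$ is $0.5$, attained at equal weights. Hence $p^b=\log(5/3)\approx0.511$. The members agree on the utility function and on the distribution of the claim. The whole discount comes from their disagreement about the traded asset.
\end{example}

For exponential utility there is also a bound that does not involve $\tau$. It is useful when the claim is small compared to the risk tolerance.

\begin{proposition}
Let $d=1$, $u_i(x)=-e^{-x/\tau}$ and $Q_i\le hQ_l$ for all $i,l$. Suppose that $v_w(x_0,0)<0$ for all $w$, and that $b:=\max C-\min C>0$. Then
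\[
0\le p^b_{(k)}-p^b\le b\sqrt{\gamma_k(h)/2}.
\]
\end{proposition}

\begin{proof}
Put $\gamma:=\gamma_k(h)$. The price of $tC$ for the weight $w$ is $p^b_w(tC)=a(t)-a(0)$, where
\[
a(t):=\sup_{X\in\A(x_0)}\big(-\tau\log\E_{Q_w}e^{-(X+tC)/\tau}\big).
\]
The function under the supremum is jointly concave in $(X,t)$. Its second derivative in $t$ is $-1/\tau$ times a variance of $C$, hence at least $-b^2/(4\tau)$. So $a$ is concave and $a(t)+t^2b^2/(8\tau)$ is convex. For $t\ge1$ this gives
\[
\frac{p^b_w(tC)}t\le p^b_w(C)\le\frac{p^b_w(tC)}t+\frac{(t-1)b^2}{8\tau}.
\]
Theorem~\ref{thm:main}, applied to $tC$, yields $p^b_{(k)}-p^b\le\tau\gamma/t+(t-1)b^2/(8\tau)$. Now take $t=\max\{1,\tau\sqrt{8\gamma}/b\}$.
\end{proof}

\subsection{A Single Prior}

The members of a two-block model differ in their beliefs. The same prices arise when the members share a prior and differ in their utility functions, which is the setting of~\cite[Section 6.1]{RU}.

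\begin{proposition}\label{prop:tastes}
Consider a two-block model with $|\Omega|\ge3$ and likelihood ratios at most $h$. There are a single prior $\mathbb P$ and utility functions $\tilde u_1,\dots,\tilde u_q$ that satisfy Assumption~\ref{ass} with $\tau=1$ and the same $h$, and that give the same prices $p^b_w$, $w\in\Delta$, for the same market and claim.
\end{proposition}

\begin{proof}
Choose $K$ with $|X_w|+b<K$ for all $w$, where $X_w$ is the optimal gain in the proof of Lemma~\ref{lem:block}. Since $|\Omega|\ge3$, no functional $Z\mapsto Z(\omega)-Z(\omega')$ with $\omega\ne\omega'$ is a linear combination of $\E_{R_0}$ and $\E_{R_1}$. Hence there is $Z$ with $\E_{R_0}Z=\E_{R_1}Z=0$ whose values are at least $3K$ apart. Number the states $\omega=1,2,\dots$ in increasing order of $Z$, and let $\mu:=\min_{i,\omega}Q_i(\omega)$.

Let $s_i$ be the continuous function that equals $\mu^\omega Q_i(\omega)$ on $[Z(\omega)-K,Z(\omega)+K]$, is affine between these intervals, and is constant on the two remaining half-lines. It is positive and nonincreasing, and $s_i\le hs_l$. Define
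\[
\tilde u_i'(x):=e^{-x}s_i(x),\qquad\mathbb P(\omega):=c\,\mu^{-\omega}e^{Z(\omega)},
\]
where $c>0$ normalizes $\mathbb P$. Then Assumption~\ref{ass} holds. Moreover, there are constants $c_i$ with
\[
\E_{\mathbb P}\,\tilde u_i(Z+Y)=c\,\E_{Q_i}(-e^{-Y})+c_i\qquad\text{whenever }|Y|\le K.
\]
We have $Z+\A(0)=\A(0)$. So the gain $Z+X_w$ is a local maximizer in the new model, both without the claim and after buying it at any $p\in[0,b]$. By concavity it is a global maximizer. Thus $v_w(0,0)$ and $v_w(-p,C)$, $p\in[0,b]$, undergo the same increasing affine transformation. Since $p^b_w\in(0,b)$, it is unchanged.
\end{proof}

In particular, $\gamma_k(h)$ is also the optimal constant for single-prior multi-utility preferences.

\subsection{Conical Market Models and Multivariate Utility Functions}

The conical market models of~\cite[Section 6.2]{RU} are convex, so Theorem~\ref{thm:main} applies to them for any number of periods and currencies. The utility function $1-\frac12(e^{-x_1}+e^{-x_2})$ used there has $\tau=1$. Component-wise utility functions violate Assumption~\ref{ass}~c., because different members care about different currencies. The following extension covers them.

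\begin{proposition}\label{prop:classes}
Suppose that the committee is divided into classes, each of which satisfies Assumption~\ref{ass} with the same $\tau$ and $h$ but with its own functions $L_j$. If $p\in P^b_S(C)$ for every subcommittee $S$ with at most $k$ members from each class, then $p-\tau\gamma_k(h)\one\in P^b(C)$.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, draw $k$ members from each class of positive weight, according to $w$ conditioned on that class. Let $\hat w$ give each draw $1/k$ of the weight of its class. Then $\EE\hat w=w$, and hedges satisfying~\eqref{eq:hedge} exist. Inequality~\eqref{eq:key} holds for each class separately. Summing over the classes as well completes the proof.
\end{proof}

Consider a multi-prior multi-utility representation $\mathcal U\times\mathcal Q$ in which each utility function satisfies a.\ and b., and the priors have likelihood ratios at most $h$. Take one class for each $u\in\mathcal U$. Then subcommittees of size $k|\mathcal U|$ determine the set-valued price within $\tau\gamma_k(h)$, however many priors there are. No relation between the utility functions is needed.

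\appendix

\section{Appendix: Proof of the results from Section~\ref{sec:comp}}

The proofs of Theorems~\ref{thm:oracle} and~\ref{thm:fine} use the same random variable. Given $h>1$, $\delta\in(0,\frac1{100}]$ and $k\ge4h/\delta$, put
\[
\beta:=\frac\delta4\min\{1,h-1\},\qquad\theta:=\frac{\beta}{(1-\beta)(h-1)}\le\frac14 .
\]
Let $\xi$ equal $h(1-\beta)$ with probability $\theta$ and $1-\beta$ otherwise. Then $\EE\xi=1$, and the variance $\sigma^2=\beta(h-1)(1-\beta)(1-\theta)$ satisfies
\begin{equation}\label{eq:sigma}
\delta\chi/8\le\sigma^2\le\delta\chi/4,\qquad\sigma^2/k\le\delta^2/16.
\end{equation}
Let $\ell(s):=\log\EE e^{-s(\xi-1)}$ for $s\ge0$. For a probability vector $W$ of any length, let
\[
J(W):=-\EE\log\sum_gW_g\xi_g,
\]
where the $\xi_g$ are independent copies of $\xi$. The next lemma shows that $J$ is almost additive, even when $W$ has large entries.

\begin{lemma}\label{lem:add}
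Let $\varphi(x):=\int_0^\infty e^{-t}\ell(tx)\,dt/t$ for $x\ge0$.
\begin{enumerate}
\item Both $\ell$ and $\varphi$ vanish at $0$ together with their first derivatives. Their second derivatives are positive, nonincreasing, at most $\sigma^2$, and at least $(1-\delta)\sigma^2$ on $[0,2/k]$.
\item $\varphi(x+y)\le2\varphi(x)+2\varphi(y)$ for all $x,y\ge0$.
\item $\varphi(x)\ge(1-\delta)\sigma^2(xy-y^2/2)$ for all $x\ge0$ and $y\in[0,2/k]$.
\item $\sum_g\varphi(W_g)\le J(W)\le(1+\delta)\sum_g\varphi(W_g)$ for every probability vector $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. As $\EE\xi=1$, we have $\ell(0)=\ell'(0)=0$. With $r:=(1-\beta)(h-1)$,
\[
\ell''(s)=r^2\theta_s(1-\theta_s),\qquad\theta_s:=\frac{\theta e^{-rs}}{1-\theta+\theta e^{-rs}}.
\]
Here $\theta_s$ decreases from $\theta\le\frac12$ and is at least $\theta e^{-rs}$. So $\ell''$ is nonincreasing and $\sigma^2e^{-(h-1)s}\le\ell''(s)\le\sigma^2$. Consequently $\varphi(0)=\varphi'(0)=0$, and $\varphi''(x)=\int_0^\infty te^{-t}\ell''(tx)\,dt$ is nonincreasing and lies between $\sigma^2(1+(h-1)x)^{-2}$ and $\sigma^2$. On $[0,2/k]$ we have $(h-1)x\le\delta/2$, which gives both lower bounds.

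2. The formula $\varphi(x)=x^2\int_0^1(1-t)\varphi''(tx)\,dt$ shows that $\varphi(\lambda x)\le\lambda^2\varphi(x)$ for $\lambda\ge1$. By convexity, $\varphi(x+y)\le\frac12(\varphi(2x)+\varphi(2y))\le2\varphi(x)+2\varphi(y)$.

3. We have $\varphi(x)=\int_0^\infty(x-t)^+\varphi''(t)\,dt\ge(1-\delta)\sigma^2\int_0^y(x-t)\,dt$.

4. Let $\Lambda(t):=\sum_g\ell(tW_g)$. Since $\xi\ge1-\beta$, we have $0\le\Lambda(t)\le\beta t$. The identity $-\log T=\int_0^\infty(e^{-tT}-e^{-t})\,dt/t$ gives
\[
J(W)=\int_0^\infty e^{-t}\big(e^{\Lambda(t)}-1\big)\frac{dt}t .
\]
From $\Lambda(t)\le e^{\Lambda(t)}-1\le\Lambda(t)e^{\beta t}$ we get
\[
\sum_g\varphi(W_g)\le J(W)\le\sum_g\varphi\Big(\frac{W_g}{1-\beta}\Big)\le(1-\beta)^{-2}\sum_g\varphi(W_g),
\]
and $(1-\beta)^{-2}\le1+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We use a resisting oracle in the sense of~\cite{NY}. Let $\delta=1/100$ and $x_0=0$. Let $\Omega_0$ and $\Omega_1$ be two copies of the sample space of $(\xi_1,\dots,\xi_q)$, with law $R$. Put $Q_i:=\frac12\xi_iR$ on each copy, and $C:=I_{\Omega_0}$.

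\emph{The markets.} Let $n:=\lfloor q/k\rfloor\ge8$. A word in $\{1,\dots,n\}^k$ agrees in more than $k/2$ places with at most $2^kn^{k/2}$ words. A greedy choice of words therefore gives a family $\mathcal S$ of $k$-element subsets of $\{1,\dots,q\}$, with pairwise intersections of size at most $k/2$, such that
\[
|\mathcal S|\ge(n/4)^{k/2}\ge(q/(8k))^{k/2}.
\]
Let $w_S$ be the uniform weight on $S$, and put
\[
B_\emptyset:=\conv\big(\{0\}\cup\{\tfrac12(w_S+w_T)\mid S,T\in\mathcal S,\ S\ne T\}\big),\qquad B_S:=\conv(B_\emptyset\cup\{w_S\}).
\]
Write $Y_v:=\sum_iv_i(\xi_i-1)$. For $S\in\mathcal S\cup\{\emptyset\}$, the market $\A_S$ consists of all $X$ such that $X\le Y_v$ on $\Omega_0$ for some $v\in B_S$, and $X\le Y_{v'}$ on $\Omega_1$ for some $v'\in B_\emptyset$.

\emph{The prices.} As in Lemma~\ref{lem:block}, $p^b_w=F_1(\log(G_1/G_0))$, where $G_j$ is now the minimum of $\E_{Q_w}[e^{-X}I_{\Omega_j}]$ over the market. In $\A_\emptyset$ we have $G_0=G_1$ for all $w$, so $p^b=F_1(0)$.

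Now let $S\in\mathcal S$ and $w=w_S$. By independence,
\[
\Gamma(v):=\log\EE\Big[\frac1k\sum_{i\in S}\xi_i\,e^{-Y_v}\Big]=\sum_{i=1}^q\ell(v_i)+\log\Big(1-\frac1k\sum_{i\in S}\ell'(v_i)\Big).
\]
Lemma~\ref{lem:add} gives $\Gamma(w_S)\le(\frac12-(1-\delta))\sigma^2/k=-0.49\,\sigma^2/k$. Every $v\in B_\emptyset$ satisfies $0\le v_i\le1/k$ and $t:=\sum_{i\in S}v_i\le3/4$. We use $\sum_{i\in S}v_i^2\ge t^2/k$, then~\eqref{eq:sigma}, and the inequality $\log(1-x)\ge-(1+\delta)x$ for $0\le x\le\delta/2$. This gives
\[
\Gamma(v)\ge\Big((1-\delta)\frac{t^2}2-(1+\delta)t\Big)\frac{\sigma^2}k\ge-0.48\,\frac{\sigma^2}k .
\]
So $\log(G_1/G_0)\ge\sigma^2/(100k)$ in $\A_S$. By~\eqref{eq:sigma} and the bound on $F_1'$, the price in this market satisfies
\[
p^b\le F_1(0)-\frac{\chi}{400000\,k}<F_1(0)-2\eps.
\]

\emph{The oracle.} A convex set that meets both $\A_S$ and $\A_T$, for distinct $S,T\in\mathcal S$, also meets $\A_\emptyset$. To see this, take one point from each intersection. Write their parameters on $\Omega_0$ as $\lambda w_S+(1-\lambda)v$ and $\lambda'w_T+(1-\lambda')v'$ with $v,v'\in B_\emptyset$. If $\lambda\lambda'=0$, one of the points lies in $\A_\emptyset$. Otherwise, their convex combination with coefficients proportional to $\lambda'$ and $\lambda$ puts equal mass on $w_S$ and $w_T$, so it lies in $\A_\emptyset$.

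Answer all queries according to $\A_\emptyset$. An answer that returns a point is valid for every $\A_S$. An answer that returns none is invalid for at most one $\A_S$. After fewer than $|\mathcal S|$ queries, the algorithm therefore cannot distinguish $\A_\emptyset$ from some $\A_S$, and it errs by more than $\eps$ in one of the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
Take a formula with $m$ clauses as in Theorem~\ref{thm:sh}. Put $\nu:=2\eta/(13D^2)$ and $\delta:=\nu/60$. Let $k$ be even with $4h/\delta\le k\le m$.

\emph{The members.} Split the clauses into $k$ groups of size at most $2m/k$; grouping of clauses is standard in parameterized hardness, see e.g.~\cite{Manurangsi}. The members are the pairs $(g,z)$, where $g$ is a group and $z$ is an assignment to its variables that satisfies all its clauses. We may assume that every group has a member, since otherwise the formula is unsatisfiable. There are $q\le k2^{6m/k}$ members.

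A \emph{link} consists of two distinct groups and a variable that occurs in both. The links form a multigraph on the groups, of degree at most $6Dm/k$. Color its edges greedily with $L:=\lceil12Dm/k\rceil\le13Dm/k$ colors, so that each color class is a matching. Complete each color class to a perfect matching by adding dummy pairs.

A \emph{selection} picks one member from each group. It \emph{breaks} a link if the two selected assignments differ on its variable. Given a selection, assign to each variable its value in some selected assignment that contains it. Every violated clause then contains the variable of a broken link. So in the unsatisfiable case, every selection breaks at least $\eta m/D$ links. Let $s_g$ be the fraction of colors in which $g$ belongs to a broken link. In the unsatisfiable case,
\begin{equation}\label{eq:broken}
\frac1k\sum_gs_g\ge\frac{2\eta m}{DkL}\ge\nu .
\end{equation}

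\emph{The model.} We define functions $\rho_i>0$ with $\E_{R_0}\rho_i=\E_{R_1}\rho_i=1$, and put $Q_i:=\frac12\rho_iR_j$ on $\Omega_j$.

The block $(\Omega_1,R_1)$ is the sample space of $(\xi_1,\dots,\xi_k)$, and $\rho_{(g,z)}:=\xi_g$ there.

The block $(\Omega_0,R_0)$ has one state of mass $3/4$, at which all $\rho_i$ equal $1$. With the remaining probability $1/4$, a color is drawn uniformly, together with independent copies $\xi_{e,0},\xi_{e,1}$ of $\xi$ for each pair $e$ of its perfect matching. Let $e$ be the pair that contains $g$. If $e$ is a link with variable $x$, put $\rho_{(g,z)}:=\xi_{e,z(x)}$. If $e$ is a dummy pair, put $\rho_{(g,z)}:=\xi_{e,0}$.

The likelihood ratios are at most $h$, and $|\Omega|=(L+1)2^k+1$. For $w\in\Delta$, let $W_g$ be the total weight of group $g$, and let $\rho_w:=\sum_iw_i\rho_i$. Then
\[
-\Phi(w)=J(W)+\E_{R_0}\log\rho_w .
\]
For fixed $W$ this is concave in $w$, so it is minimal at a weight supported on a selection. For such a weight, the two groups of a pair use the same copy of $\xi$, unless the pair is a broken link. Hence
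\begin{equation}\label{eq:merge}
-\Phi(w)=J(W)-\frac1{4L}\sum_{c=1}^LJ(W^c),
\end{equation}
where $W^c$ arises from $W$ by replacing the two entries of each unbroken pair of color $c$ by their sum.

\emph{The satisfiable case.} Some selection breaks no link. Give its members equal weights. By~\eqref{eq:merge} and Lemma~\ref{lem:add},
\[
-\max_\Delta\Phi\le(1+\delta)k\varphi(1/k)-\frac k8\varphi(2/k)\le(1+3\delta)\frac{\sigma^2}{4k}=:t_1 .
\]

\emph{The unsatisfiable case.} Take any selection and any $W$, and put $a_g:=(2+s_g)/4\in[\frac12,\frac34]$. By~\eqref{eq:merge} and parts 2 and 4 of Lemma~\ref{lem:add},
\[
-\Phi(w)\ge\sum_g\Big(1-(1+\delta)\frac{2-s_g}4\Big)\varphi(W_g)\ge(1-\delta)\sum_ga_g\varphi(W_g).
\]
Let $\lambda:=(\sum_g1/a_g)^{-1}$. Part 3 of the lemma, with $y=\lambda/a_g\le2/k$, gives
\[
\sum_ga_g\varphi(W_g)\ge(1-\delta)\sigma^2\lambda/2.
\]
By convexity, $1/a_g\le2-\frac23s_g$. So~\eqref{eq:broken} yields $\lambda\ge(1+\nu/3)/(2k)$, and therefore
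\[
-\max_\Delta\Phi\ge(1-\delta)^2(1+20\delta)\frac{\sigma^2}{4k}\ge(1+17\delta)\frac{\sigma^2}{4k}=:t_2 .
\]

\emph{Conclusion.} By Lemma~\ref{lem:block}, $p^b\le F_1(-t_1)$ in the first case and $p^b\ge F_1(-t_2)$ in the second. By~\eqref{eq:F} and~\eqref{eq:sigma}, these two numbers differ by at least $\delta^2\chi/(12k)$. So an approximation of $p^b$ with error $\eps\le\delta^2\chi/(36k)$ distinguishes the cases.

Let $m$ be large and $k:=2\lceil\sqrt m\,\rceil$. If $h$ is fixed, take $\eps:=\delta^2\chi/(36k)$. If $\eps\le\delta^3/288$ is fixed, take $h:=\lfloor\delta k/4\rfloor$, so that $\chi\ge\delta k/8$. In both situations $\chi/\eps=O(\sqrt m)$. The model has size $N\le2^{O(\sqrt m)}$ and is constructed in time $2^{O(\sqrt m)}$. An algorithm as in the statement would thus solve the problem of Theorem~\ref{thm:sh} in time $2^{O(m^{(1+a)/2})}$, which contradicts SH.
\end{proof}

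\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $K\ge15/\alpha$ be an integer, and take an instance of Theorem~\ref{thm:fgkp} with $\delta=1/K$. The members will be the literals. By adding variables that vanish on all examples, we may assume that their number $q$ is at least $1/\alpha$. We may also assume that no constant and no single literal has agreement above $1/2+\delta$, because this can be checked directly and rules out case ii. The fraction of examples with label $1$ is then within $\delta$ of $1/2$.

Let $E_j$ be the list of examples with label $j$, and let $\mu_j$ be the uniform distribution on it. For a set $S$ of literals, let $f_j(S)$ be the $\mu_j$-probability that some literal in $S$ is true, and put $f:=f_1-f_0$. The agreement of the disjunction of $S$ is within $\delta$ of $(1+f(S))/2$. Consequently:
\begin{itemize}
\item $f(S)\le4\delta$ for all singletons $S$;
\item in case i., $f(S)\ge1-4\delta$ for some $S$;
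\item in case ii., $f(S)\le4\delta$ for all $S$.
\end{itemize}

\emph{The model.} Put $H:=q^K$. Let $\Omega_j:=E_j\cup\{o_j\}$ with a new state $o_j$. Let $R_j(o_j):=\delta$, and $R_j:=(1-\delta)\mu_j$ on $E_j$. For an example $\omega$, let $\rho_i(\omega):=H$ if the literal $i$ is true at $\omega$, and $\rho_i(\omega):=1$ otherwise. Let $\rho_i(o_j):=KH$. Define
\[
Q_i:=m_j\rho_iR_j/Z_i\ \text{ on }\Omega_j,\qquad m_0:=q^{K-7},\quad m_1:=1,
\]
where $Z_i$ normalizes $Q_i$. Since $H\le\E_{R_j}\rho_i\le2H$, any two of the $Z_i$ differ by a factor of at most $2$. So the likelihood ratios are at most $h:=2H$.

For $w\in\Delta$, let $v\in\Delta$ be proportional to $(w_i/Z_i)_i$. This is a bijection of $\Delta$ that fixes the vertices. The contributions of $o_0$ and $o_1$ to $\Phi$ cancel. With $\rho_v:=\sum_iv_i\rho_i$, we get
\[
\Phi(w)=-(K-7)\log q+(1-\delta)\Psi(v),\qquad\Psi(v):=\E_{\mu_1}\log\rho_v-\E_{\mu_0}\log\rho_v .
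\]

\emph{Case i.} Let $v$ be uniform on a set $S$ with $f(S)\ge1-4\delta$. Then $\rho_v\in[H/q,H]$ on the examples at which some literal of $S$ is true, and $\rho_v=1$ on the others. Hence
\[
\Psi(v)\ge f(S)\log H-\log q\ge(K-5)\log q.
\]
Thus $\max_\Delta\Phi\ge\log q$. By Lemma~\ref{lem:block} and~\eqref{eq:F}, $p^b\le1/q\le\alpha$.

\emph{Case ii.} Let $v\in\Delta$ and $y_i:=\log(1+(H-1)v_i)\in[0,\log H]$. For an example $\omega$, let $M(\omega)$ be the largest $y_i$ among the literals that are true at $\omega$. Then $M\le\log\rho_v\le M+\log q$. Integrating over the level sets of $M$ gives
\[
\Psi(v)\le\log q+\int_0^{\log H}f(\{i\mid y_i>t\})\,dt\le5\log q .
\]
Thus $\Phi\le-(K-12)\log q$ on $\Delta$. If $b\le(K-13)\log q$, then Lemma~\ref{lem:block} and~\eqref{eq:F} give $p^b\ge b-1/q\ge b-\alpha$.

\emph{The remaining claims.} In both cases, $\Psi=f(\{i\})\log H\le4\log q$ at the $i$th vertex of $\Delta$. So the same estimate shows that every single member has a buy price in $[b-\alpha,b]$. By Lemma~\ref{lem:block}, $p^s$ lies in this interval too. We may take $b=1$. We may also take $b=\lfloor(K-13)\log q\rfloor$, and then
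\[
b\ge(K-14)\log q\ge\frac{K-14}{K+1}\log h\ge(1-\alpha)\log h .
\]
As $K$ is a constant, the reduction takes polynomial time and $h=2q^K$ is polynomial in $q$.
\end{proof}

\end{document}
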